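\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cadlag}{c\`adl\`ag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\tos}{\rightrightarrows}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{Michael representations with \cadlag\ functions:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Perkki\"o and Trevi\~no-Aguilar states that a closed convex-valued mapping on an interval is the image closure of its \cadlag\ selections if and only if it satisfies three conditions. We give a short self-contained proof that the conditions are sufficient, with the same control of the jumps, under a weaker hypothesis and with no need for the closure. Two of the conditions are necessary. A counterexample shows that the third is not, so the equivalence is false as stated. The same short proof yields a corrected necessary and sufficient condition.
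\end{abstract}

\section{Introduction}

By Michael's theorem \cite[Theorem 3.2$''$]{mic56}, an inner semicontinuous mapping from a paracompact space to the nonempty closed convex subsets of a Banach space has a continuous selection, and there is such a selection through each point of its graph. On an interval with the Sorgenfrey topology, this produces right-continuous selections. It says nothing about their left limits.

Motivated by stochastic optimization, Perkki\"o and Trevi\~no-Aguilar \cite{pt} asked which mappings $\Gamma:[0,T]\tos\R^d$ can be recovered from their \cadlag\ selections, that is, from the right-continuous selections with left limits. Their answer, \cite[Theorem 2]{pt}, consists of three conditions: $\Gamma$ is inner semicontinuous from the right, its inner limits from the left are nonempty, and it satisfies a non-oscillation property, recalled below as Assumption~\ref{ass}. They add that the jumps of the selections can then be confined to an explicit countable set $D_1$.

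This article gives a simpler proof of everything in that statement except the necessity of Assumption~\ref{ass}. That implication cannot be proved, because it is false, already for $d=1$ (Example~\ref{ex:counter}). We replace it by a correct equivalence. Throughout, we refer to the arXiv text of \cite{pt}; we have not compared it with the journal version.

The sufficiency proof in \cite{pt} first constructs approximate selections. It then improves them by an induction on auxiliary mappings. Finally, it truncates $\Gamma$ on countably many intervals and verifies the hypotheses again for each truncation. Our simplification is to approximate the values and the left limits of a selection together, each with its own target set. Assumption~\ref{ass} is then used only once, before the construction begins. A single lemma both starts and continues the induction, and no truncations are needed.

The method of successive approximation by partitions of unity is Michael's, as is the device of shrinking one value of a mapping to a point \cite{mic56}. The local approximations with one jump come from \cite{pt}. Treating $t-$ as a point in its own right is suggested by the classical identification of \cadlag\ functions with continuous functions on the split interval; see, e.g., \cite[Section 2]{jan25}. None of these results is assumed in the proofs.

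Section~\ref{sec:main} fixes the notation and states the theorem. Section~\ref{sec:nec} treats necessity and contains the counterexample. Section~\ref{sec:left} deals with left limits and the exceptional set, and Section~\ref{sec:suff} constructs the selections. The examples in Section~\ref{sec:ex} show what remains true without Assumption~\ref{ass}.

\section{Notations and main theorem}\label{sec:main}

Fix $T>0$ and a mapping $\Gamma:[0,T]\tos\R^d$ with closed convex values and \emph{full domain}, meaning that no value is empty. Let $\D(\Gamma)$ be the set of \cadlag\ functions $y:[0,T]\to\R^d$ with $y(t)\in\Gamma_t$ for all $t$. The representation under study is
\begin{equation}\label{eq:rep}
\Gamma_t=\cl\{y(t)\mid y\in\D(\Gamma)\}\qquad\text{for all }t\in[0,T].
\end{equation}

Limits as $s\uparrow t$ or $s\downarrow t$ are taken over $s\ne t$, and $\dist(x,\emptyset)=\infty$. For a nonempty convex set $C$, the function $\dist(\cdot,C)$ is convex and $1$-Lipschitz. Let $\tau_r$ be the topology generated by the intervals $[a,b)$, relativized to $[0,T]$. The mapping $\Gamma$ is \emph{$\tau_r$-isc} if $\{t\mid\Gamma_t\cap O\ne\emptyset\}$ is $\tau_r$-open for each open $O\subset\R^d$. Equivalently, $\dist(x,\Gamma_s)\to0$ as $s\downarrow t$ whenever $t<T$ and $x\in\Gamma_t$.

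The inner limit from the left of a mapping $\phi$ is
\[
\vec\phi_t:=\liminf_{s\uparrow t}\phi_s=\{x\mid\dist(x,\phi_s)\to0\text{ as }s\uparrow t\},\qquad t\in(0,T].
\]
(The convention $\vec\phi_0=\{0\}$ of \cite{pt} will play no role.) The sets $\vec\Gamma_t$ are closed and convex. Put
\[
D_1:=\{t\in(0,T]\mid\Gamma_t\not\subset\vec\Gamma_t\}.
\]
The third condition of \cite{pt} is the following.

\begin{assumption}\label{ass}
If $t\in(0,T]$ and a bounded open set $O$ meets $\Gamma_s$ for all $s$ in some interval $(t-\delta,t)$, then $(\overrightarrow{\Gamma\cap O})_t\ne\emptyset$.
\end{assumption}

Since $(\overrightarrow{\Gamma\cap O})_t\subset\vec\Gamma_t\cap\cl O$, the assumption implies the only property we shall use:
\begin{itemize}
\item[(B)] If $t\in(0,T]$ and an open ball $O$ meets $\Gamma_s$ for all $s$ in some interval $(t-\delta,t)$, then $\cl O$ meets $\vec\Gamma_t$.
\end{itemize}

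The next definition describes the target sets for the left limits.

\begin{definition}
Given $\Lambda:(0,T]\tos\R^d$, write
\[
e_s(x):=\max\{\dist(x,\Gamma_s),\dist(x,\Lambda_s)\},\qquad
D_\Lambda:=\{t\in(0,T]\mid\Gamma_t\not\subset\Lambda_t\}.
\]
We call $\Lambda$ a \emph{left companion} of $\Gamma$ if its values are nonempty, closed and convex, and
\begin{itemize}
\item[(R)] $e_s(x)\to0$ as $s\downarrow t$, for all $t\in[0,T)$ and $x\in\Gamma_t$;
\item[(L)] $e_s(x)\to0$ as $s\uparrow t$, for all $t\in(0,T]$ and $x\in\Lambda_t$.
\end{itemize}
\end{definition}

Parts (a) and (b) of the theorem below contain all of \cite[Theorem 2]{pt} except the false implication. Part (c) is the corrected equivalence.

\begin{theorem}\label{thm}
Let $\Gamma$ be closed convex-valued with full domain.
\begin{itemize}
\item[\rm(a)] Suppose that $\Gamma$ is $\tau_r$-isc, that $\vec\Gamma$ has full domain, and that Assumption~\ref{ass}, or merely {\rm(B)}, holds. Then $D_1$ is countable and, for all $t\in[0,T]$,
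\begin{equation}\label{eq:exact}
\Gamma_t=\{y(t)\mid y\in\D(\Gamma)\text{ is continuous at each point of }[0,T]\setminus D_1\}.
\end{equation}
In particular, \eqref{eq:rep} holds.
\item[\rm(b)] If \eqref{eq:rep} holds, then $\Gamma$ is $\tau_r$-isc and $\vec\Gamma$ has full domain. Assumption~\ref{ass} may fail.
\item[\rm(c)] The representation \eqref{eq:rep} holds if and only if $\Gamma$ has a left companion. For every left companion $\Lambda$, the set $D_\Lambda$ is countable, contains $D_1$, and \eqref{eq:exact} holds with $D_\Lambda$ in place of $D_1$.
\end{itemize}
\end{theorem}

Part (a) uses only Sections~\ref{sec:left} and~\ref{sec:suff}.

\section{Necessity of the conditions}\label{sec:nec}

If $\Gamma$ has a left companion $\Lambda$, then $\Gamma$ is $\tau_r$-isc by (R), and $\Lambda_t\subset\vec\Gamma_t$ by (L). Hence $\vec\Gamma$ has full domain and $D_1\subset D_\Lambda$. The necessity statements in (b) and (c) therefore both follow from the next result.

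\begin{proposition}\label{prop:nec}
If \eqref{eq:rep} holds, then $\Lambda_t:=\cl\{y(t-)\mid y\in\D(\Gamma)\}$ defines a left companion of $\Gamma$.
\end{proposition}
\begin{proof}
The set $\D(\Gamma)$ is nonempty and convex, and hence so is each $\Lambda_t$. For $y\in\D(\Gamma)$,
\[
e_s(x)\le\max\{|x-y(s)|,\,|x-y(s-)|\}.
\]
Both $y(s)$ and $y(s-)$ tend to $y(t)$ as $s\downarrow t$, and to $y(t-)$ as $s\uparrow t$. This gives (R) at the points $x=y(t)$ and (L) at the points $x=y(t-)$. Such points are dense in $\Gamma_t$ and $\Lambda_t$, respectively, and every $e_s$ is $1$-Lipschitz.
\end{proof}

\begin{example}[Assumption~\ref{ass} is not necessary]\label{ex:counter}
Let $T=1$ and $J_n:=[1-2^{-n},1-2^{-n-1})$ for $n\ge0$. Given closed convex sets $C_0,C_1$ containing the origin, put $\Gamma_1:=\{0\}$ and
\[
\Gamma_t:=C_{n\bmod 2}\qquad\text{for }t\in J_n.
\]
If $t\in J_n$ and $x\in\Gamma_t$, then $x1_{J_n}$ is a \cadlag\ selection with value $x$ at $t$. Thus \eqref{eq:rep} holds.

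For $d=1$, take $C_0=[0,2]$, $C_1=[-2,0]$ and $O=(-2,-1)\cup(1,2)$. As $s\uparrow1$, the set $\Gamma_s\cap O$ alternates between $(1,2)$ and $(-2,-1)$. It is never empty, but its inner limit is. So Assumption~\ref{ass} fails.

Restricting the assumption to balls does not restore the equivalence. For $d=2$, let $C_0$ and $C_1$ be the segments from the origin to $(1,1)$ and to $(1,-1)$. The open ball with center $(2,0)$ and radius $3/2$ meets both, but its closure misses $\vec\Gamma_1=C_0\cap C_1=\{0\}$. So even (B) fails.
\end{example}

\begin{remark}
The proof of \cite[Proposition 3]{pt} passes from selections that stay in $O$ on $[t-\delta,z)$, one for each $z<t$, to a single \cadlag\ selection that stays in $O$ on $[t-\delta,t)$. In Example~\ref{ex:counter} the former exist and the latter does not: pasting infinitely many pieces destroys the left limit at $t=1$.
\end{remark}

\section{Left limits and the exceptional set}\label{sec:left}

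The following lemma is the only place where Assumption~\ref{ass}, through (B), enters the proof.

\begin{lemma}\label{lem:comp}
Under the hypotheses of Theorem~\ref{thm}{\rm(a)}, $\vec\Gamma$ is a left companion of $\Gamma$.
\end{lemma}
\begin{proof}
The values of $\vec\Gamma$ are nonempty, closed and convex. Let $x\in\Gamma_t$ with $t<T$, or $x\in\vec\Gamma_t$ with $t>0$, and let $\epsilon>0$. The open ball of radius $\epsilon$ about $x$ meets $\Gamma_s$ for all $s$ in an open interval $J$, of the form $(t,t+\delta)$ in the first case and $(t-\delta,t)$ in the second. Since $J$ is open, (B) applies at each $s\in J$ and gives $\dist(x,\vec\Gamma_s)\le\epsilon$. Thus $e_s(x)\le\epsilon$ for $s\in J$, which proves (R) and (L).
\end{proof}

\begin{lemma}\label{lem:count}
If $\Lambda$ is a left companion of $\Gamma$, then $D_\Lambda$ is countable.
\end{lemma}
\begin{proof}
For an open ball $V$ with rational center and radius, let $N_V$ be the set of $t\in(0,T)$ such that $V$ meets $\Gamma_t$ but not $\Lambda_t$. Since $\Lambda$ is closed-valued, these countably many sets cover $D_\Lambda\setminus\{T\}$. If $t\in N_V$, then by (R) the ball $V$ meets $\Lambda_s$ for all $s$ in some interval $(t,t+\delta_t)$, so this interval contains no point of $N_V$. The intervals $(t,t+\delta_t)$, $t\in N_V$, are therefore pairwise disjoint, and $N_V$ is countable.
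\end{proof}

\section{Sufficiency of the conditions}\label{sec:suff}

Let $\Lambda$ be a left companion of $\Gamma$, and let $\E$ be the vector space of \cadlag\ functions $[0,T]\to\R^d$ that are continuous at each point outside $D_\Lambda$. This space is closed under uniform limits and under multiplication by continuous real functions. For $r\in(0,\infty]$, call $y\in\E$ an \emph{$r$-selection} if
\[
\dist(y(t),\Gamma_t)<r\ \text{ on }[0,T]\qquad\text{and}\qquad\dist(y(t-),\Lambda_t)<r\ \text{ on }(0,T].
\]

\begin{lemma}\label{lem:step}
If $y$ is an $r$-selection and $\epsilon>0$, then there is an $\epsilon$-selection $z$ with $|z(s)-y(s)|<r$ for all $s$.
\end{lemma}
\begin{proof}
Fix $t\in[0,T]$ and choose $b\in\Gamma_t$ with $|b-y(t)|<r$. If $t\in D_\Lambda$, choose $a\in\Lambda_t$ with $|a-y(t-)|<r$. Otherwise put $a:=b$; for $t>0$ this $a$ has the same two properties, because $\Gamma_t\subset\Lambda_t$ and $y(t-)=y(t)$. The function $z_t:=a1_{[0,t)}+b1_{[t,T]}$ belongs to $\E$. For all $s$ in a euclidean open neighborhood $I_t$ of $t$ in $[0,T]$,
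\begin{equation}\label{eq:local}
|z_t(s)-y(s)|<r,\qquad\dist(z_t(s),\Gamma_s)<\epsilon,\qquad\dist(z_t(s-),\Lambda_s)<\epsilon,
\end{equation}
the last inequality being omitted at $s=0$. Indeed, at $s=t$ this holds by the choice of $a$ and $b$. Just to the right of $t$, it follows from $y(s)\to y(t)$ and from (R) applied to $b$. Just to the left, it follows from $y(s)\to y(t-)$ and from (L) applied to $a$.

Cover $[0,T]$ by finitely many $I_{t_i}$, take a continuous partition of unity $(p_i)$ with $p_i=0$ outside $I_{t_i}$, and put $z:=\sum_ip_iz_{t_i}\in\E$. Then $z(s-)=\sum_ip_i(s)z_{t_i}(s-)$, and $p_i(s)>0$ only if $s\in I_{t_i}$. The inequalities \eqref{eq:local} are preserved by convex combinations, so $z$ satisfies them for every $s$.
\end{proof}

\begin{proposition}\label{prop:suff}
For all $t\in[0,T]$, we have $\Gamma_t=\{y(t)\mid y\in\D(\Gamma)\cap\E\}$.
\end{proposition}
\begin{proof}
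The zero function is an $\infty$-selection. Starting from it, Lemma~\ref{lem:step} gives $2^{-n}$-selections $y_n$, $n\ge1$, with $|y_{n+1}-y_n|<2^{-n}$ everywhere. They converge uniformly to some $y\in\E$, and $y\in\D(\Gamma)$ because $\Gamma$ is closed-valued.

Now fix $t$ and $x\in\Gamma_t$, and replace the single value $\Gamma_t$ by $\{x\}$. Changing one value does not affect the limits in (R) and (L), so $\Lambda$ is still a left companion, and $D_\Lambda$ can only shrink. The first paragraph, applied to the new mapping, gives $y\in\D(\Gamma)\cap\E$ with $y(t)=x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
For (a), take $\Lambda=\vec\Gamma$ by Lemma~\ref{lem:comp}, so that $D_\Lambda=D_1$, and apply Lemma~\ref{lem:count} and Proposition~\ref{prop:suff}. Part (b) was proved in Section~\ref{sec:nec}. Part (c) follows from that section, Lemma~\ref{lem:count} and Proposition~\ref{prop:suff}.
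\end{proof}

The Castaing representation of \cite[Proposition 10]{pt} follows as well, on taking $\Lambda=\vec\Gamma$ in the next statement.

\begin{corollary}
There is a sequence $(y_\nu)$ in $\D(\Gamma)\cap\E$ such that $\Gamma_t=\cl\{y_\nu(t)\mid\nu\in\mathbb N\}$ for all $t$.
\end{corollary}
\begin{proof}
Let $V$ be an open ball with rational center and radius. The sets $y^{-1}(V)$, $y\in\D(\Gamma)\cap\E$, are $\tau_r$-open and cover $\{t\mid\Gamma_t\cap V\ne\emptyset\}$. Every subspace of the Sorgenfrey line is Lindel\"of, so countably many of them suffice. Collect the corresponding functions over all $V$.
\end{proof}

\begin{remark}
The condition in Theorem~\ref{thm}(c) can be tested on one mapping determined by $\Gamma$. Let $\Lambda^*$ be the pointwise union of all mappings that satisfy (L), with arbitrary and possibly empty values. Enlarging $\Lambda$ decreases $e_s$, so $\Lambda^*$ satisfies (L). So does its pointwise closed convex hull, by the convexity and Lipschitz continuity of distance functions. Hence $\Lambda^*$ is closed convex-valued, and it contains every left companion. Thus \eqref{eq:rep} holds if and only if $\Lambda^*$ has full domain and satisfies (R). Passing to a largest inner semicontinuous submapping is a familiar idea for continuous selections; see Brown \cite{bro89}.
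\end{remark}

\section{Examples}\label{sec:ex}

In dimension one, the statement of \cite{pt} is repaired by deleting Assumption~\ref{ass}.

\begin{proposition}
For $d=1$, the representation \eqref{eq:rep} holds if and only if $\Gamma$ is $\tau_r$-isc and $\vec\Gamma$ has full domain. In this case \eqref{eq:exact} holds.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm}, it suffices to deduce (B) from the full domain of $\vec\Gamma$. Let $(u,v)$ meet $\Gamma_s$ for all $s<t$ close to $t$, and take $a\in\vec\Gamma_t$. If $a\in[u,v]$, we are done. If $a<u$, then for $s<t$ close to $t$ the interval $\Gamma_s$ has points on both sides of $u$, so $u\in\vec\Gamma_t$. The case $a>v$ is symmetric.
\end{proof}

In the plane, both assertions of this proposition fail.

\begin{example}
Let $T=1$, $p:=(1,0)$, and let $(t_n)_{n\in\mathbb Z}$ be strictly increasing with limits $0$ and $1$. For $t\in[t_n,t_{n+1})$, let $\Gamma_t$ be the segment from $p$ to
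\[
q(t):=\Bigl(0,\ t(1-t)\sin\frac1{t_{n+1}-t}\Bigr),
\]
and put $\Gamma_1:=\{0\}$. The function $q$ is right-continuous on $(0,1)$ and tends to the origin at both endpoints. As $s\uparrow t_n$, it has the two cluster points $(0,\pm t_n(1-t_n))$, and the segments joining these to $p$ meet only in $p$. Hence $\vec\Gamma_{t_n}=\{p\}$. However $\Gamma_0$ is chosen, every $y\in\D(\Gamma)$ thus has $y(t_n-)=p$ for all $n$, and so
\[
y(0)=y(1-)=p.
\]

With $\Gamma_0:=\{0\}$, the mapping is $\tau_r$-isc and $p\in\vec\Gamma_t$ for all $t>0$, yet $\D(\Gamma)=\emptyset$. So the third hypothesis in Theorem~\ref{thm}(a) cannot simply be omitted.

With $\Gamma_0:=\{p\}$, the representation \eqref{eq:rep} holds. Indeed, for $t_n\le t<u<t_{n+1}$ and $\lambda\in[0,1]$, we obtain a \cadlag\ selection by taking $(1-\lambda)p+\lambda q$ on $[t,u)$, the value $p$ on the rest of $[0,1)$, and the origin at $1$. Here $0\in\vec\Gamma_1$, so $1\notin D_1$, but every \cadlag\ selection jumps at $1$. The confinement of the jumps to $D_1$ is therefore a consequence of the three conditions, as in Theorem~\ref{thm}(a), and not of \eqref{eq:rep} alone.
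\end{example}

\end{document}
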